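# Linear Model Selection by Cross-Validation When the Error Variance May Be Infinite

Claude

*Autonomous unpublished manuscript*

Shao (1993) showed that cross-validation with $n_c$ construction observations out of $n$ identifies the smallest correct linear model if $n_c\to\infty$, $n_c/n\to0$, and the errors have finite variance. We determine what can replace the variance assumption. We keep the two limits on $n_c$, a fixed number of predictors, and iid errors. The design contains an intercept and at least one other predictor, has bounded fourth moments, and is well conditioned on every construction set. In this setting, balanced incomplete or Monte Carlo cross-validation with $b$ splits is consistent for all coefficients and all errors with mean 0 and a finite $r$th moment, $1<r\le2$, if and only if $\min(n,bn_c)^{2/r-1}=O(n_c)$ and $n_c=O(n^{2-2/r})$. For balanced splits the critical moment is $4/3$. At this moment $n_c$ must be of order $\sqrt n$, and below it a single error distribution defeats every such choice of $n_c$. When the intercept is kept in every model and the splits are balanced, we obtain a necessary and sufficient condition for each individual error distribution.

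KEY WORDS: Balanced incomplete; Consistency; Data splitting; Heavy tails; Monte Carlo; Self-normalization.

## 1. INTRODUCTION

Cross-validation fits each candidate model to $n_c$ observations, computes its squared prediction error on the other $n_v=n-n_c$, and averages over $b$ splits of the data. For linear models with a fixed number of predictors, Shao (1993) proved that it selects the smallest correct model with probability tending to 1 if $n_c\to\infty$ and $n_c/n\to0$. His Theorem 1 treats splits that form a balanced incomplete block design. His Theorem 2 treats random splits with $bn_c^2/n^2\to\infty$. Both assume a finite error variance.

This work has been extended in several directions; Arlot and Celisse (2010) give a survey. Zhang (1993) and Shao (1997) related the method to penalized criteria. Yang (2007) compared general regression procedures and showed that one split can suffice. Feng and Yu (2019) treated paths of high-dimensional generalized linear models, and Lei (2020) obtained consistency from confidence sets of models. Bousselmi and Ciuperca (2026) proved consistency of a single split in expectile regression, which includes least squares. These results, like all consistency results for squared-error cross-validation in this problem that I know of, assume at least a finite variance.

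The assumption looks unavoidable, because otherwise every model has infinite expected squared prediction error. Selection, however, depends only on differences between models. This article gives three results under the design conditions of Section 3.

Theorem 1 proves consistency for arbitrary collections of splits under a moment of order $r\in(1,2]$, provided that $n_c$ lies in a certain window. Its case $r=2$ contains the consistency statements of both of Shao's theorems.

Theorem 2 shows that, for balanced and Monte Carlo splits and designs with an intercept, both ends of the window are necessary. For balanced splits the window closes at $r=4/3$. Below that value Monte Carlo cross-validation can still be consistent over the whole moment class, but only if the number of splits is *small* enough.

Theorem 3 treats the case where the intercept is not subject to selection and the splits are balanced or sufficiently numerous. It characterizes consistency for each error distribution, with no moment assumption.

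Heavy tails have usually been handled by changing the loss and the estimator, as in Ronchetti, Field, and Blanchard (1997). Here the procedure is left unchanged. The closest result in spirit is that of Knight (1989), who proved that the Akaike information criterion is consistent for infinite-variance autoregressions. There the predictors are heavy tailed too, which makes the problem different.

## 2. MODEL SELECTION AND THE ERROR DISTRIBUTION

Suppose that
$$y_i=x_i'\beta+e_i,\qquad i=1,\dots,n. \tag{2.1}$$
The $x_i$ are nonrandom $p$ vectors, which may depend on $n$ and form the rows of $X$. The errors are iid from a nondegenerate distribution $F$. None of $p$, $\beta$, and $F$ depends on $n$. Let $\mathcal F_r$ be the class of nondegenerate distributions with mean 0 and $E|e_1|^r<\infty$.

A model is a nonempty subset $\alpha$ of $\{1,\dots,p\}$. It is *correct* if it contains $\alpha_*=\{j:\beta_j\ne0\}$. Except in Section 3.4, all models are candidates, $\beta\neq0$, and the optimal model is $\alpha_*$.

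Let $\mathcal T$ be a list of $b$ construction sets $T\subset\{1,\dots,n\}$, each of size $n_c$, chosen independently of the errors. The numbers $b$ and $n_c$ are nonrandom. Write $\langle f_T\rangle=b^{-1}\sum_{T\in\mathcal T}f_T$. Let $\hat\beta_{\alpha,T}$ be the least squares estimator under model $\alpha$ from the observations in $T$, with 0s in the positions outside $\alpha$. Cross-validation selects a minimizer of
$$\hat\Gamma_\alpha=\frac1{n_v}\Big\langle\sum_{i\notin T}(y_i-x_i'\hat\beta_{\alpha,T})^2\Big\rangle. \tag{2.2}$$
It is *consistent for* $F$ if, for every $\beta$, the probability of selecting the optimal model tends to 1.

Two choices of $\mathcal T$ receive special attention.

- In the BICV, the validation sets form a balanced incomplete block design. Thus all indices occur equally often, and so do all pairs of indices. In particular, $bn_c\ge n$.
- In the MCCV, the $b\ge1$ sets are drawn independently and uniformly.

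Throughout we assume Shao's condition
$$n_c\to\infty\quad\text{and}\quad n_c/n\to0. \tag{2.3}$$
Limits may be taken along any fixed infinite set of sample sizes, such as those for which a given type of block design exists. The number of observations ever used for construction is at most
$$N=\min(n,bn_c).$$

## 3. CROSS-VALIDATION WITHOUT A VARIANCE: MOTIVATION AND THEORY

### 3.1 A Special Case

Consider the choice between predicting by 0 and predicting by the construction mean. For the BICV, the criterion of the second rule minus that of the first equals
$$(n_c^{-1}+n^{-1})s_y^2-\bar y^2, \tag{3.1}$$
where $s_y^2$ is the sample variance. For the collection of all splits, this calculation appears in Yang (2007, proof of prop. 1). So the BICV is a $t$ test with squared critical value $1+n/n_c$. It benefits from self-normalization, a phenomenon studied for heavy tails by Logan, Mallows, Rice, and Shepp (1973).

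The following heuristic shows the limits of this benefit. A finite $r$th moment allows a positive error of size almost $n^{1/r}$ with probability $1/n$.

If such an error occurs, then $s_y^2$ is about $n^{2/r-1}$. A nonzero mean is then missed unless $n_c$ is at least of this order.

If no such error occurs, then the ordinary errors, which must offset it in expectation, have a mean of about $-n^{1/r-1}$. Meanwhile $s_y^2$ may stay moderate. A spurious mean is then detected unless $n_c$ is at most of order $n^{2-2/r}$.

Each event has probability bounded away from 0, and the two requirements are compatible only if $r\ge4/3$.

### 3.2 Arbitrary Collections of Splits

Let $\|\cdot\|$ be the Euclidean norm of a vector or matrix, and put
$$G=\frac1n\sum_{i=1}^nx_ix_i',\qquad G_T=\frac1{n_c}\sum_{i\in T}x_ix_i',\qquad \delta_n^2=\langle\|G_T-G\|^2\rangle.$$
The basic design condition is that, for some $c_0\in(0,1)$ and all large $n$,
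$$c_0I\le G\le c_0^{-1}I,\qquad\text{and}\qquad P(G_T\ge c_0I\text{ for all }T\in\mathcal T)\to1. \tag{3.2}$$
The next two conditions say that an average construction set resembles the whole design and is not dominated by one row:
$$\delta_n^2=o_p(1),\qquad N^{2/r-1}\delta_n^2=O_p(1), \tag{3.3}$$
$$\Big\langle\min\Big(1,\ \max_{i\in T}\|x_i\|^2/n_c\Big)\Big\rangle=o_p(1). \tag{3.4}$$
They are discussed in Section 4.2.

**Theorem 1.** Let $1<r\le2$. Suppose that (2.3) and (3.2)–(3.4) hold and that
$$N^{2/r-1}=O(n_c)\quad\text{and}\quad n_c=O(n^{2-2/r}). \tag{3.5}$$
Then cross-validation is consistent for every $F\in\mathcal F_r$.

All proofs are in the Appendix. When $r=2$, condition (3.5) is automatic, and (3.2)–(3.4) follow from the assumptions of either of Shao's theorems. No balance and no lower bound on $b$ are needed.

Shao's argument expands $\hat\Gamma_\alpha$ with leading terms that involve the error variance. We use instead two inequalities that hold for every error vector (Lemma 1). A superfluous predictor costs the square of its score on the construction set, and it gains the square of its score on the full sample. An anticoncentration argument shows that the cost is at least of order $1/n_c$ for every nondegenerate $F$. The second part of (3.5) makes the gain smaller than this. The first part keeps the fitted coefficients accurate on average over the splits.

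### 3.3 The BICV and the MCCV

For these two methods, (3.3) and (3.4) can be replaced by
$$\frac1n\sum_i\|x_i\|^4=O(1). \tag{3.6}$$

**Theorem 2.** Consider the BICV, or the MCCV with any $b\ge1$. Suppose that (2.3), (3.2), and (3.6) hold, that $p\ge2$, and that the first predictor is identically 1.

(a) Let $1<r\le2$. The method is consistent for every $F\in\mathcal F_r$ if and only if (3.5) holds.

(b) Let $1<r<4/3$. There is one $F\in\mathcal F_r$, depending only on $r$ and the set of sample sizes, with the following property. For every design, every $n_c$, and every $b$ that satisfy these assumptions and $bn_c\ge n$, the method is inconsistent for $F$.

The "if" part of (a) uses neither $p\ge2$ nor the constant predictor.

The inequality $bn_c\ge n$ holds for the BICV. For large $n$ it also holds for the MCCV under Shao's condition on $b$. In these cases (3.5) reads
$$n^{2/r-1}=O(n_c),\qquad n_c=O(n^{2-2/r}).$$
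This window is nonempty exactly when $r\ge4/3$. Thus, under (3.6), the variance in Shao's theorems can be replaced by a moment of order $4/3$ if $n_c$ is of order $\sqrt n$. By (b), no lower moment will do, even if $n_c$ is chosen with knowledge of $F$.

### 3.4 Models With a Common Intercept

The second failure in Section 3.1 is a shift of location. It disappears if every candidate model contains the intercept. In that case the optimal model is $\alpha_*\cup\{1\}$, and $F$ need not have a mean.

**Theorem 3.** Consider the BICV, or the MCCV with $bn_c/n\to\infty$. Suppose that (2.3), (3.2), and (3.6) hold, that $p\ge2$, and that the first predictor is identically 1. Let the candidates be all models that contain this predictor, and let $F$ be any nondegenerate distribution.

(a) The method is consistent for $F$ if and only if
$$E\min(e_1^2/n_c,\ n)\to0. \tag{3.7}$$

(b) With $n$ ranging over all positive integers, a sequence $n_c$ satisfying (2.3) and (3.7) exists if and only if $xP(|e_1|>x)\to0$ as $x\to\infty$.

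The condition in (b) holds whenever $E|e_1|<\infty$, and it fails for Cauchy errors. If $P(|e_1|>x)\sim Kx^{-a}$ with $1<a<2$, then $E\min(e_1^2,x^2)$ is of order $x^{2-a}$. In that case (3.7) is equivalent to $n^{2/a-1}=o(n_c)$.

## 4. FURTHER DISCUSSIONS

### 4.1 The Choice of $n_c$ and $b$

Assume the setting of Theorem 2 with $bn_c\ge n$. The choice $n_c\approx n^{3/4}$ of Shao's simulation is consistent over $\mathcal F_r$ exactly when $r\ge8/5$. The order $\sqrt n$ is the only one that serves all $r\ge4/3$. Feng and Yu (2019) found this order to perform best in their simulations for linear regression.

For $1<r<4/3$, condition (3.5) forces $N=O(n^{2(r-1)/(2-r)})=o(n)$, so that $N=bn_c$. It follows that some $n_c$ satisfies (2.3) and (3.5) if and only if
$$b=O\big(n^{4(r-1)^2/\{r(2-r)\}}\big),$$
and then $n_c\approx n^{2-2/r}$ is such a choice. Additional splits can therefore destroy consistency. They give a rare large error more opportunities to enter a construction set, and one very bad fit can dominate the average in (2.2).

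### 4.2 The Design Conditions

Shao assumed the first part of (3.2). He also assumed that $\max_T\|G_T-G_{T^c}\|$ tends to 0 (in probability for random splits), where $G_{T^c}$ is the average of $x_ix_i'$ over the validation set. Section A.3 proves the following statements.

1. For balanced or uniformly drawn splits satisfying (2.3), these two assumptions imply (3.2)–(3.4) with $r=2$.
2. For the BICV and the MCCV, (2.3) and (3.6) imply (3.4) and $\delta_n^2=O_p(1/n_c)$. Then (3.3) follows from (3.5).
3. For the MCCV with $\log b=o(n_c)$, the second part of (3.2) follows from the first part and (3.6), with a smaller $c_0$.

Balanced designs of the critical size exist. The lines of a projective plane of order $k$ are construction sets with $n=b=k^2+k+1$ and $n_c=k+1$.

### 4.3 Scope

The results are asymptotic and pointwise in $\beta$ and $F$. They do not cover a growing $p$ or dependent errors. The necessity statements are made within the regime (2.3), and Theorem 3 does not cover the MCCV with few splits.

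## APPENDIX: PROOFS

Write $m=n_c$ and $\theta=m/n$. The positive constants $c$ and $C$ may change from line to line. They depend only on $p$, $c_0$, and the bound in (3.6), unless stated otherwise. We work on the event in (3.2), and expectations over the errors are conditional on $\mathcal T$. We often use the fact that a nonnegative variable with conditional expectation at most $Z_n$ is $O_p(Z_n)$.

### A.1 Two Deterministic Inequalities

Put $D_T=\|G_T-G\|$ and
$$g=\frac1n\sum_ix_ie_i,\qquad g_T=\frac1m\sum_{i\in T}x_ie_i,\qquad q=g'G^{-1}g,\qquad q_T=g_T'G_T^{-1}g_T.$$
Also put
$$R=\langle D_T^2(q_T+q)\rangle,\qquad L_\alpha=\frac{n_v}{n}\hat\Gamma_\alpha-\frac1n\Big\langle\sum_{i\notin T}e_i^2\Big\rangle.$$
Minimizing $L_\alpha$ is the same as minimizing $\hat\Gamma_\alpha$.

For a correct model $\gamma$ and $j\notin\gamma$, let $z=Xa_j$ be the residual of the $j$th column of $X$ after regression on the columns in $\gamma$. Thus $a_j$ is supported on $\gamma\cup\{j\}$, its $j$th entry is 1, and $Ga_j$ vanishes on $\gamma$. Because $a_j'Ga_j\le G_{jj}$, (3.2) gives
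$$1\le\|a_j\|\le c_0^{-1},\qquad c_0\le\frac1n\sum_iz_i^2\le c_0^{-1},\qquad \frac1m\sum_{i\in T}z_i^2\ge c_0,\qquad |z_i|\le c_0^{-1}\|x_i\|. \tag{A.1}$$
Define $U_j=\langle(a_j'g_T)^2\rangle$ and $W_j=(a_j'g)^2$. By the Cauchy–Schwarz inequality, $W_j\le q/c_0$.

**Lemma 1.** The following hold for every error vector, every $\beta$, and every correct model $\gamma$.

(a) If $\theta(c_0^{-1}+\delta_n)\le c_0/8$, then for every model $\alpha$,
$$L_\alpha-L_\gamma\ge\frac{c_0}4\sum_{j\notin\alpha}\beta_j^2-C(\langle q_T\rangle+q).$$

(b) If $\alpha$ strictly contains $\gamma$, then
$$L_\alpha-L_\gamma\ge\sum_{j\in\alpha\setminus\gamma}(cU_j-CW_j)-CR.$$

*Proof.* Let $\phi(h)=h'Gh-2h'g$ and $\phi_T(h)=h'G_Th-2h'g_T$. Write $h_\alpha=\hat\beta_{\alpha,T}-\beta$, suppressing $T$. The validation sum of squares is the total sum of squares minus the construction sum of squares. Hence
$$L_\alpha=\langle\phi(h_\alpha)-\theta\phi_T(h_\alpha)\rangle.$$
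For any correct model $\alpha$, the vector $h_\alpha$ minimizes $\phi_T$ among vectors supported on $\alpha$. The unrestricted minimum of $\phi_T$ is $-q_T$. Therefore $G_Th_\alpha-g_T$ vanishes on $\alpha$, and
$$c_0\|h_\alpha\|^2\le h_\alpha'G_Th_\alpha=-\phi_T(h_\alpha)\le q_T\qquad(\alpha\text{ correct}). \tag{A.2}$$

(a) Let $k$ be the vector that equals $-\beta$ outside $\alpha$ and 0 on $\alpha$. Then $\|h_\alpha\|\ge\|k\|$, and $\phi_T(h_\alpha)\le\phi_T(k)$ by the definition of least squares. By the Cauchy–Schwarz inequality,
$$\phi(h_\alpha)\ge\tfrac12c_0\|k\|^2-2q,\qquad \phi_T(k)\le2(c_0^{-1}+D_T)\|k\|^2+q_T.$$
By (A.2), $\phi(h_\gamma)-\theta\phi_T(h_\gamma)\le Cq_T+q$. Average over $T$ and use $\langle D_T\rangle\le\delta_n$.

(b) Put $w=h_\alpha-h_\gamma$. Then $w$ is supported on $\alpha$, and $G_Tw$ vanishes on $\gamma$. Let $h^\circ$ minimize $\phi$ among vectors supported on $\gamma$. As in (A.2), $c_0\|h^\circ\|^2\le q$. The vector $g-Gh^\circ$ vanishes on $\gamma$. For $j\notin\gamma$, its $j$th entry is therefore $a_j'(g-Gh^\circ)=a_j'g$.

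Because $w'G_T(h_\gamma-h^\circ)=0$, we have
$$\begin{aligned}\phi(h_\alpha)-\phi(h_\gamma)&=w'Gw+2w'(G-G_T)(h_\gamma-h^\circ)-2w'(g-Gh^\circ)\\&\ge\tfrac12c_0\|w\|^2-CD_T^2(q_T+q)-C\sum_{j\in\alpha\setminus\gamma}W_j.\end{aligned}$$
Also $\phi_T(h_\alpha)\le\phi_T(h_\gamma)$, so the terms involving $\theta$ can be dropped.

It remains to bound $\|w\|$ from below. For $j\in\alpha\setminus\gamma$, the normal equations and $a_j'Gh_\gamma=0$ give
$$a_j'g_T=a_j'G_Th_\alpha=a_j'Gw+a_j'(G_T-G)h_\alpha.$$
Thus $(a_j'g_T)^2\le C(\|w\|^2+D_T^2q_T)$. Sum over $j$, substitute, and average over $T$. ∎

The quantities $nq$ and $mq_T$ are quadratic forms in the errors whose matrices are projections of rank $p$. So, if the errors have common mean $\mu$ and covariance matrix at most $vI$, then
$$Eq\le pv/n+\mu^2,\qquad Eq_T\le pv/m+\mu^2. \tag{A.3}$$
When $\mu=0$, this gives
$$q=O_p(v/n),\qquad\langle q_T\rangle=O_p(v/m),\qquad R=O_p(\delta_n^2v/m). \tag{A.4}$$

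### A.2 Proof of Theorem 1

Take $\gamma=\alpha_*$. By Lemma 1, and because there are finitely many models, it suffices to prove that
$$\langle q_T\rangle=o_p(1),\qquad q=o_p(1/m),\qquad R=o_p(1/m), \tag{A.5}$$
and that
$$1/(mU_j)=O_p(1)\qquad\text{for each }j\notin\gamma. \tag{A.6}$$

For $r=2$, (A.5) follows from (A.4). For $r<2$ we use the truncation of the Marcinkiewicz–Zygmund law of large numbers. Let $e^{[k]}=e_11(|e_1|\le k^{1/r})$. Dominated convergence and $Ee_1=0$ give, as $k\to\infty$,
$$kP(|e_1|>k^{1/r})\to0,\qquad Ee^{[k]}=o(k^{1/r-1}),\qquad E(e^{[k]})^2=o(k^{2/r-1}).$$

First take $k=n$. With probability tending to 1, truncation changes none of the errors. By (A.3) and (3.5), $q=o_p(n^{2/r-2})=o_p(1/m)$.

Next take $k=N$. With probability tending to 1, truncation changes none of the at most $N$ errors that appear in construction sets. By (A.3) and $m\le N$, the truncated version of $q_T$ has expectation $o(N^{2/r-1}/m)$, uniformly in $T$. Hence
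$$\langle q_T\rangle=o_p(N^{2/r-1}/m),\qquad \langle D_T^2q_T\rangle=o_p(\delta_n^2N^{2/r-1}/m).$$
Now (3.3) and (3.5) give (A.5).

For (A.6) we use a smoothing argument in the style of Esseen (1968). Constants in the rest of this proof may depend on $F$. Let $\varphi$ be the characteristic function of $F$. We have $1-|\varphi(u)|^2=E\{1-\cos u(e_1-e_2)\}$, and $F$ is nondegenerate. So there is an $\eta>0$ such that $|\varphi(u)|\le\exp(-cu^2)$ for $|u|\le\eta$.

Put $Y_T=m^{-1/2}\sum_{i\in T}z_ie_i$, so that $mU_j=\langle Y_T^2\rangle$. Let $Z$ be standard normal. For $\epsilon>0$, by (A.1),
$$\begin{aligned}P(|Y_T|\le\epsilon)&\le2E\exp\{-Y_T^2/(2\epsilon^2)\}=2E\prod_{i\in T}\varphi\Big(\frac{Zz_i}{\epsilon\sqrt m}\Big)\\&\le2E\exp(-cZ^2/\epsilon^2)+2P\Big(|Z|\max_{i\in T}|z_i|>\eta\epsilon\sqrt m\Big)\\&\le C\epsilon+2\min\Big\{1,\ \frac{\max_{i\in T}z_i^2}{\eta^2\epsilon^2m}\Big\}.\end{aligned}$$
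By (3.4), the average of the last term over $T$ is $o_p(1)$.

If $mU_j<\epsilon^2/2$, then $|Y_T|\le\epsilon$ for at least half of the sets $T$. Markov's inequality applied to the fraction of such sets gives $\limsup P(mU_j<\epsilon^2/2)\le2C\epsilon$. This proves (A.6). ∎

### A.3 Proof of the Statements in Section 4.2

Here expectations are over the splits. For both the BICV and the MCCV, a set picked at random from $\mathcal T$ contains a given index with probability $\theta$. It contains a given pair with probability $m(m-1)/\{n(n-1)\}$. Hence, for numbers $u_i$ with overall mean $\bar u$ and mean $\bar u_T$ over $T$,
$$E\langle\bar u_T^2\rangle=\bar u^2+\frac{\rho}{n}\sum_i(u_i-\bar u)^2,\qquad\rho=\frac{n-m}{m(n-1)}. \tag{A.7}$$
For large $n$, $1/(2m)\le\rho\le1/m$.

Let $\kappa=n^{-1}\sum_i\|x_i\|^4$. Apply (A.7) to the entries of $x_ix_i'-G$, and bound a maximum by a sum, to get
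$$E\delta_n^2=\rho(\kappa-\|G\|^2),\qquad E\Big\langle\max_{i\in T}\|x_i\|^4/m^2\Big\rangle\le\kappa/m. \tag{A.8}$$
This proves statement 2.

For statement 1, note that $G_T-G=(1-\theta)(G_T-G_{T^c})$. So $\max_TD_T=o_p(1)$, which gives (3.2) and (3.3) with $r=2$. For the BICV, (A.8) then shows that $\kappa/m\to0$, and (3.4) follows.

For uniformly drawn sets, fix $\epsilon>0$. Call $T$ *typical* if $|\operatorname{tr}(G_T-G)|<\epsilon/4$, and call an index *large* if $\|x_i\|^2>\epsilon m$. There are at most $Cn/(\epsilon m)$ large indices. At least $n/2$ indices are *small*, in the sense that $\|x_i\|^2\le2\operatorname{tr}G$.

For large $n$, exchanging a large index in a typical set for a small index outside it produces an atypical set. Each typical set containing a large index allows at least $n/2-m$ such exchanges. Each atypical set arises from at most $Cn/\epsilon$ of them. Therefore
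$$P(T\text{ contains a large index})\le(1+C/\epsilon)P(T\text{ is atypical})\to0,$$
which gives (3.4).

For statement 3, use (3.6) to choose $K$ so that $n^{-1}\sum_ix_ix_i'1(\|x_i\|\le K)$ is within $c_0/4$ of $G$. Apply Hoeffding's (1963) exponential inequality for bounded variables sampled without replacement to each entry of this truncated matrix. It gives $G_T\ge c_0I/2$ for all $T\in\mathcal T$, except with probability at most $2p^2b\exp(-cm)$. ∎

### A.4 Proof of Theorem 2

Sufficiency in (a) follows from Theorem 1 and statement 2. Necessity is vacuous for $r=2$, so let $r<2$. In this subsection and the next, $\delta_n^2=O_p(1/m)$ by (A.8).

Let $\Delta$ be the value of $L_{\{1,2\}}-L_{\{1\}}$ when $y=e$. It does not change when a constant is added to all the errors.

**Lemma 2.** If the method is consistent for $F$, then $\max(\Delta,0)\to0$ in probability. This holds for the candidate sets of both Theorem 2 and Theorem 3.

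*Proof.* Let $d(\tau)$ be the value of $L_{\{1,2\}}-L_{\{1\}}$ when $\beta=(1,\tau,0,\dots,0)'$. The validation residuals under $\{1,2\}$ do not depend on $\beta$. Those under $\{1\}$ are their values for $y=e$ plus $\tau(x_{i2}-\bar x_{2,T})$, where $\bar x_{2,T}=(G_T)_{12}$. Thus
$$\frac{d(\tau)+d(-\tau)}2=\Delta-\frac{\tau^2}n\Big\langle\sum_{i\notin T}(x_{i2}-\bar x_{2,T})^2\Big\rangle\ge\Delta-C\tau^2(1+\delta_n^2).$$
For every $\tau>0$, consistency makes the left side nonpositive with probability tending to 1. ∎

*The error distributions.* Take sample sizes $n_k$ and integers $N_k$ with $2\le N_k\le n_k$ and $N_{k+1}\ge2^kn_k$. Let $\xi_k$ be independent Bernoulli variables with means $1/N_k$. Put $M_k=2^{-k}N_k^{1/r}$, and let $F$ be the distribution of
$$\sum_{k\ge1}M_k(\xi_k-1/N_k). \tag{A.9}$$
The $k$th term has mean 0 and $L^r$ norm at most $2^{1-k}$. Hence $F\in\mathcal F_r$.

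Let $e^{(k)}$ be the $k$th partial sum and $v_k$ its variance, with $v_0=0$. Then $v_k$ depends only on $N_1,\dots,N_k$, and $v_k\ge\frac12\sum_{l\le k}M_l^2/N_l$. Consequently,
$$v_k\ge\tfrac12\,4^{-k}N_k^{2/r-1},\qquad E(e^{(k)})^4\le3v_k^2+\sum_{l\le k}M_l^4/N_l\le6N_kv_k^2. \tag{A.10}$$
Represent each $e_i$ in the form (A.9), with variables $\xi_{il}$. At $n=n_k$, let $H_k$ be the event that $\xi_{il}=0$ for all $i\le n$ and all $l>k$. Then $P(H_k)\ge1-2^{1-k}$.

**Lemma 3.** The method is inconsistent for this $F$ if either of the following holds for infinitely many $k$, with $m$ and $N$ evaluated at $n=n_k$:

(i) $N_k=N$ and $4^{-k}N^{2/r-1}\ge km$;

(ii) $N_k=n$ and $4^{-k}mn^{2/r-2}\ge kv_{k-1}$.

*Proof.* Limits are taken along the relevant values of $k$.

(i) On $H_k$, the errors differ from the $e_i^{(k)}$ by a common constant. So we may compute $\Delta$ from the $e_i^{(k)}$. Write $v=v_k$. By (A.10), $v/m\to\infty$. Lemma 1(b) with $\beta=0$ and $\gamma=\{1\}$, together with (A.4), gives
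$$\Delta\ge cU_2-o_p(v/m).$$

Now $U_2$ is a quadratic form in the $e_i^{(k)}$ with a nonnegative definite matrix $A$. Its diagonal entries are $A_{ii}=f_iz_i^2/m^2$, where $f_i$ is the fraction of construction sets that contain $i$. By (A.1), $\operatorname{tr}A\ge c_0/m$. Given the splits, (A.10) yields
$$EU_2=v\operatorname{tr}A,\qquad EU_2^2\le3v^2(\operatorname{tr}A)^2+6Nv^2\sum_iA_{ii}^2.$$
For both methods $Ef_i^2\le\theta^2+\theta/b$. By (3.6), the expectation over the splits therefore satisfies
$$E\sum_iA_{ii}^2\le\frac C{m^2}\Big(\frac1n+\frac1{bm}\Big)\le\frac{2C}{Nm^2}.$$
So, on a set of splits of probability at least $1/2-o(1)$, we have $EU_2^2\le C(EU_2)^2$.

The Paley–Zygmund inequality states that $P(U\ge EU/2)\ge(EU)^2/(4EU^2)$ for $U\ge0$. It shows that $U_2\ge c_0v/(2m)$ with probability bounded away from 0. Hence $\Delta\ge cv/m$ with probability bounded away from 0, and Lemma 2 shows that the method is inconsistent.

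(ii) Take $\beta=(0,1,0,\dots,0)'$. Let $H_k'$ be the event that $H_k$ occurs and $\xi_{ik}=0$ for all $i\le n$. Its probability tends to $\exp(-1)$. On $H_k'$,
$$e_i=e_i^{(k-1)}-\tau,\qquad\text{where }\tau=\sum_{l\ge k}M_l/N_l\ge2^{-k}n^{1/r-1}.$$
The data then coincide with data generated from the coefficient vector $(-\tau,1,0,\dots,0)'$ and the errors $e_i^{(k-1)}$. For the latter data, Lemma 1(a) and (A.4) give
$$L_{\{2\}}-L_{\{1,2\}}\ge c_0\tau^2/4-O_p(v_{k-1}/m).$$
This is positive with probability tending to 1, because $\tau^2\ge kv_{k-1}/m$. So the optimal model $\{2\}$ is rejected with probability at least $\exp(-1)-o(1)$. ∎

We now complete (a). If the first part of (3.5) fails, then $N^{2/r-1}/m$ is unbounded. We can then choose the $n_k$ inductively, with $N_k=N$, so that (i) holds for all $k$. If the second part fails, then $mn^{2/r-2}$ is unbounded. We can then choose $n_k=N_k$ inductively so that (ii) holds for all $k$.

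For (b), the exponent $2/r-3/2$ is positive. Choose $n_k=N_k$ inductively so that
$$4^{-k}n_k^{2/r-3/2}\ge k(1+v_{k-1}).$$
This choice does not involve the design, $m$, or $b$. Since $bm\ge n$, we have $N=n$. At $n=n_k$, (i) holds if $m\le\sqrt n$, and (ii) holds if $m>\sqrt n$. One of the two cases occurs infinitely often. ∎

### A.5 Proof of Theorem 3

Every candidate contains the intercept, so we may replace $e_i$ by $\tilde e_i=e_i-\bar e$. All the quantities of Section A.1 are now computed from the $\tilde e_i$. Put $s^2=(n-1)^{-1}\sum_i\tilde e_i^2$.

Given the order statistics of the errors, the $\tilde e_i$ are fixed numbers in a uniformly random order. We use the standard fact that, for a uniform permutation $\pi$,
$$E\sum_ik_il_{\pi(i)}=n\bar k\,\bar l,\qquad \operatorname{var}\sum_ik_il_{\pi(i)}\le\frac1{n-1}\sum_ik_i^2\sum_il_i^2. \tag{A.11}$$
The vector $\tilde e$ has conditional mean 0 and conditional covariance matrix at most $s^2I$. By (A.4),
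$$q=O_p(s^2/n),\qquad\langle q_T\rangle=O_p(s^2/m),\qquad R=O_p(s^2/m^2). \tag{A.12}$$

*Step 1: (3.7) is equivalent to $s^2/m\to0$ in probability.* Put $Y_i=e_i^2/(nm)$. Then $\sum_iY_i\to0$ in probability if and only if $\{E\exp(-Y_1)\}^n\to1$. This in turn is equivalent to $nE\min(1,Y_1)\to0$, which is (3.7).

Further, $\sum_ie_i^2=(n-1)s^2+n\bar e^2$. The sample median is $O_p(1)$ and is within $s$ of $\bar e$, so $\bar e^2\le2s^2+O_p(1)$. Since $m\to\infty$, the claim follows.

*Step 2: a lower bound for $U_j$.* Let $\gamma$ be a correct model that contains 1, and let $j\notin\gamma$. Put $u_i=z_i\tilde e_i$ and $V^2=\sum_iu_i^2$, so that $U_j=\langle\bar u_T^2\rangle$. We claim that
$$P\{U_j\ge V^2/(4nm)\}\to1. \tag{A.13}$$

Condition on the errors. By (A.7), the expectation of $U_j$ over the splits is at least $\max\{\bar u^2,V^2/(2nm)\}$. This settles the BICV.

For the MCCV we use Theorem 4 of Hoeffding (1963). It states that a continuous convex function of a sample sum has no larger expectation under sampling without replacement than under sampling with replacement. With $S=\sum_i(u_i-\bar u)^2\le V^2$, it gives
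$$E(\bar u_T-\bar u)^4\le\frac{S^2}{m^3n}+\frac{3S^2}{m^2n^2}\le\Big(\frac1\theta+3\Big)\Big(\frac{V^2}{nm}\Big)^2.$$
Thus $E\bar u_T^4\le C\theta^{-1}(E\bar u_T^2)^2$. By Chebyshev's inequality, $U_j$ is below half its expectation with probability at most $C/(b\theta)$, which tends to 0. This proves (A.13).

*Step 3: self-normalization.* We show that, for some $c_F>0$,
$$P(V^2\ge c_Fn)\to1\qquad\text{and}\qquad\sum_iu_i=O_p(V). \tag{A.14}$$
Fix an integer $K$. Let $t$ be the $K$th largest of the $|\tilde e_i|$, and put $\omega^2=\sum_i\min(\tilde e_i^2,t^2)$. Then $\omega^2\ge Kt^2$.

Since $F$ is nondegenerate, there are two intervals of positive probability at some distance $2\eta>0$ from each other. Whatever the value of $\bar e$, one of them is at distance at least $\eta$ from it. So, with probability tending to 1, a fixed positive fraction of the $|\tilde e_i|$ are at least $\eta$. Then $t\ge\eta$ and $\omega^2\ge c_F'n$, where $c_F'>0$ does not depend on $K$.

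We have $V^2\ge\sum_iz_i^2\min(\tilde e_i^2,t^2)$. By (A.1), (A.11), and (3.6), this lower bound has conditional mean at least $c_0\omega^2$. Its conditional variance is at most $Ct^2\omega^2\le C\omega^4/K$. Therefore
$$P(V^2<c_0\omega^2/2)\le C/K.$$
As $K$ is arbitrary, the first part of (A.14) follows.

Fewer than $K$ indices have $|\tilde e_i|>t$. By the Cauchy–Schwarz inequality, they contribute at most $\sqrt K\,V$ to $|\sum_iu_i|$. Because $1\in\gamma$, we have $\sum_iz_i=0$. By (A.11), the remaining sum $\sum_iz_i\tilde e_i1(|\tilde e_i|\le t)$ thus has conditional mean 0 and conditional variance at most $C\omega^2$. It exceeds $\sqrt K\,\omega$ in absolute value with probability at most $C/K$. So $|\sum_iu_i|\le C\sqrt K\,V$ with probability at least $1-C/K$. This proves the second part of (A.14).

*Step 4: sufficiency.* Let $\gamma=\alpha_*\cup\{1\}$, and assume (3.7). By Step 1 and (A.12), $q+\langle q_T\rangle=o_p(1)$ and $R=o_p(1/m)$. Lemma 1(a) excludes the incorrect models.

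By (A.13) and (A.14), $1/(mU_j)=O_p(1)$ and
$$W_j=n^{-2}\Big(\sum_iu_i\Big)^2=O_p(\theta U_j)=o_p(U_j).$$
Lemma 1(b) then excludes the models that strictly contain $\gamma$.

*Step 5: necessity.* Take $\beta=0$, $\gamma=\{1\}$, and $j=2$. Lemma 1(b), (A.12), and (A.13) show that, with probability tending to 1,
$$\Delta\ge cV^2/(nm)-o_p(s^2/m).$$
By (A.11) and (3.6), the conditional mean of $V^2$ given the order statistics is at least $c_0(n-1)s^2$. Its conditional variance is at most $C(n-1)^2s^4$. By the Paley–Zygmund inequality, $V^2\ge c_0(n-1)s^2/2$ with conditional probability at least $c$. So, for each $\epsilon>0$,
$$P(\Delta>c\epsilon)\ge cP(s^2/m>\epsilon)-o(1).$$
If the method is consistent, then the left side tends to 0 by Lemma 2. Step 1 now gives (3.7), which completes (a).

*Step 6: part (b).* Put
$$\psi(x)=E\min(e_1^2,x^2)=\int_0^x2uP(|e_1|>u)\,du.$$
The left side of (3.7) equals $\psi(\sqrt{nm})/m$. Since $m\le n$, it is at least $nP(|e_1|>n)$. This proves that the tail condition is necessary.

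Conversely, the tail condition implies $\psi(n)=o(n)$. Take $m=\lceil\{n\psi(n)\}^{1/2}\rceil$. Then (2.3) holds, and for large $n$,
$$\psi(\sqrt{nm})/m\le\psi(n)/m\le\{\psi(n)/n\}^{1/2}\to0.\qquad∎$$
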